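# Oracle Complexity under Primal Relative Convexity and Dual Relative Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Chen accelerate mirror descent for objectives that are $\mu$-strongly convex relative to a mirror function $\phi$ and $L$-smooth relative to it in the dual sense, under an additional compatibility condition. We study what first-order methods can achieve without that condition.

For their symmetrized logistic mirror function, with $L=1$, $\kappa=1/\mu$ large, $\mu D_\phi(x^\star,0)\le1$ and dimension at least $\kappa$, we determine the randomized oracle complexity up to absolute constants at every accuracy $\varepsilon\le1$. It is $(\kappa^2/\varepsilon)^{1/3}$ down to $\varepsilon=\ln^3\kappa/\kappa$. Further digits cost of order $\kappa/\ln\kappa$ calls each, in place of $\sqrt\kappa$.

For any $C^2$ mirror function on $\mathbb R^d$ with positive definite Hessian, the asymptotic cost per digit near the minimizer of a nondegenerate instance is of order $\max_j\min\{j,\sqrt{\lambda_j}\}$, provided this number exceeds an absolute constant. Here $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $L\nabla^2\phi(0)$ relative to $\mu\nabla^2\phi(x^\star)$.

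## 1 Introduction

A mirror function $\phi$ can control an objective $f$ in the primal space [13] or in the dual space [9, 14]. In either space, two-sided bounds with constants $\mu$ and $L$ give a linear rate that depends only on $L/\mu$. The accelerated method AAMD of Xu and Chen [19] takes its lower bound from the primal space and its upper bound from the dual space. We determine the price of this mixture.

**Acceleration and compatibility.** The rate $(1+\alpha)^{-k}$ in [19] holds when the gradients $g$ and consecutive auxiliary iterates $y,y^+$ satisfy
$$\alpha\langle g,y-y^+\rangle\le\tfrac1LD_{\phi^*}(g,0)+\mu D_\phi(y^+,y).\tag{1}$$
A quadratic $\phi$ allows $\alpha=\sqrt{\mu/L}$. If $\phi$ has Euclidean condition number $K$, the step obtained there is $\sqrt{\mu/(KL)}$. For the logistic mirror function used in the experiments, $K=\infty$. This leaves open whether adaptivity, or a different method, can restore the rate $\sqrt{\mu/L}$.

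**Lower bounds.** Dragomir et al. [7] ruled out acceleration under primal relative smoothness, using a mirror function built together with the objective. Aguirre and Ostrovskii [1] did so for the entropy. Both results concern sublinear rates and do not address the mixed assumptions. In Euclidean geometry, the competition between the dimension and $\sqrt{L/\mu}$ goes back to [16]; see [5, 20] for later work. Our hard functions combine nested cubes [16], a guessing argument in the spirit of [4], and local smoothing [8].

**Acceleration with cutting planes.** For quadratics, conjugate gradients can remove outlying eigenvalues one at a time [3]. Martínez-Rubio et al. [15] couple a level method [10] with descent steps and obtain error $\widetilde O(T^{-3})$ on $\ell_1$ balls; see also [11]. Our upper bounds use a related coupling, and the exponent $1/3$ in our low-accuracy regime is theirs. We use weighted centroids, which also appear in [6], and lose no logarithmic factors.

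**Main idea.** Near a minimizer, the two assumptions read
$$\mu\nabla^2\phi(x^\star)\preceq\nabla^2f\preceq L\nabla^2\phi(0).$$
The Hessian of $\phi$ is evaluated at two different points. Let $\lambda_1(x)\ge\dots\ge\lambda_d(x)$ be the eigenvalues of $(\mu\nabla^2\phi(x))^{-1}L\nabla^2\phi(0)$. By Taylor expansion, requiring (1) for all small $g$ and all $y,y^+$ near $x^\star$ forces $1/\alpha\ge\sqrt{\lambda_1(x^\star)}$. The true cost depends on the whole spectrum, through
$$\mathfrak h(x)=\max_{1\le j\le d}\min\Big\{j,\sqrt{\lambda_j(x)}\Big\}.$$

**Contributions.**

**1. The optimal asymptotic rate.** For $C^2$ mirror functions with positive definite Hessian, $\Theta(\mathfrak h)$ calls per digit are necessary and sufficient near the minimizer of a nondegenerate instance, once $\mathfrak h\ge1500$ (Theorems 3.2 and 4.4). In particular, no method can improve the factor $\sqrt K$ above in general (Corollary 3.3).

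**2. The full complexity for the logistic mirror function.** Under the normalization in the abstract, we obtain matching bounds at every accuracy $\varepsilon\le1$ (Theorem 5.1). At high accuracy, the best possible improvement over the unaccelerated count $\kappa\ln(1/\varepsilon)$ is a factor of order $\ln\kappa$.

**3. Hard data for the benchmark.** On the regularized logistic regression model of [19], with features of norm at most one and $\kappa$ large, every deterministic method needs $\Omega(\kappa/\ln\kappa)$ calls in the worst case to reach accuracy $\kappa^{-3}$ (Theorem 5.2).

**Limitations.** The upper bounds count oracle calls only. They use exact centroids and large constants, and are not proposed for practice. The results for general $\phi$ are asymptotic in $\varepsilon$. The lower bounds do not contradict the linear rate in [19], which assumes (1).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The letters $c,C$ denote positive absolute constants. A *mirror function* is a function $\phi\in C^2(\mathbb R^d)$ with $\nabla^2\phi\succ0$, $\phi(0)=0$ and $\nabla\phi(0)=0$.

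**The problem class.** Fix $\mu,L>0$ and a compact set $\mathcal X$. The class consists of the differentiable $f:\mathbb R^d\to\mathbb R$ that have a minimizer $x^\star\in\mathcal X$ and satisfy the following two assumptions of [19]. We write $f^\star=f(x^\star)$.

**Assumption (P).** The function $f-\mu\phi$ is convex.

**Assumption (D).** The gradients of $f$ lie in $\operatorname{int}\operatorname{dom}\phi^*$, and
$$D_{\phi^*}(\nabla f(x),\nabla f(y))\le LD_f(y,x)\qquad\text{for all }x,y.$$

Taking $y=x^\star$ in (D) gives $f(x)-f^\star\le\langle\nabla f(x),x-x^\star\rangle-\phi^*(\nabla f(x))/L$. With (P) and Fenchel's inequality,
$$\mu D_\phi(x,x^\star)\le f(x)-f^\star\le\tfrac1L\phi\big(L(x-x^\star)\big).\tag{2}$$

**Oracle model.** A method knows $\phi,\mu,L,\mathcal X$ and may evaluate $(f,\nabla f)$ at any point. Let $\mathcal N(\varepsilon)$ be the least number of calls with which some randomized method returns $x$ with $f(x)-f^\star\le\varepsilon$, with probability at least $2/3$, for every $f$ in the class. This model includes AAMD with any line search. All our upper bounds are deterministic.

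**The logistic mirror function.** Up to an additive constant, the mirror function in the regression experiment of [19] is
$$\phi(x)=\sum_i\varphi(x_i),\qquad\varphi(t)=2\ln\cosh(t/2).\tag{3}$$
It satisfies
$$\varphi'=\tanh(t/2),\qquad\varphi''=\tfrac12e^{-\varphi}\le2e^{-|t|},\qquad|t|-2\le\varphi(t)\le\min\{|t|,t^2/4\}.$$
On $[a-1,a+1]$ we have $\varphi''\ge e^{-\varphi(a)}/(2e)$. Integrating gives
$$D_\varphi(b,a)\ge\frac{\min\{|b-a|^2,|b-a|\}}{11e^{\varphi(a)}},\qquad D_\varphi(a,b)\ge\frac{\min\{|b-a|^2,1\}}{11e^{\varphi(a)}}.\tag{4}$$

**Lemma 2.1.** *If $f$ is convex, $\nabla f$ is $0.32$-Lipschitz and $\|\nabla f\|_\infty\le0.6$, then (D) holds for (3) with $L=1$.*

*Proof.* On $[-0.6,0.6]$ we have $(\varphi^*)''(g)=2/(1-g^2)\le2/0.64$. The left side of (D) is therefore at most $|\nabla f(x)-\nabla f(y)|^2/0.64$, which is at most $D_f(y,x)$ by cocoercivity. ∎

**Log-concave measures.** We use three facts.

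- **(F1)** Under a log-concave probability density, a half-space containing the centroid has mass at least $1/e$ (Grünbaum's inequality; see [12]).
- **(F2)** If $W$ is a centered Gaussian vector, then $\Pr(|\langle g_j,W\rangle|\le\rho_j\ \forall j)\ge\prod_j\Pr(|\langle g_j,W\rangle|\le\rho_j)$ (Šidák [18]).
- **(F3)** If $p$ is an even density and $\mathcal B=-\mathcal B$, then $\int_{z+\mathcal B}p\ge\int_{\mathcal B}\sqrt{p(w+z)p(w-z)}\,dw$, by symmetry and the AM–GM inequality. For $N(0,\Sigma)$, the shifted set thus keeps at least the fraction $\exp(-\frac12z^\top\Sigma^{-1}z)$ of the mass of $\mathcal B$.

## 3 A Lower Bound for General Mirror Functions

**A hard family.** We need hard functions whose dimension is only the square root of their condition number, and which remain hard at every accuracy. Below, $R$ is a known function that will carry the relative strong convexity.

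**Lemma 3.1 (Nested cubes).** *Let $n\ge24$ and $r,\Lambda>0$. Let $R(x)=\sum_{i\le n}R_i(x_i)$ be convex, differentiable and minimized at $0$. Assume each $R_i'$ is $m$-Lipschitz on $[-6r,6r]$, where $m=\Lambda/(1600n^2)$. Put $A=\Lambda r^2/(8n)$ and let $0<\varepsilon\le A$.*

*There is a finite family of convex functions $G$, with $\nabla G$ $\Lambda$-Lipschitz and $\|\nabla G\|_\infty\le\Lambda r/n$, such that:*

1. *each $R+G$ has a minimizer in $[-6r,6r]^n$;*
2. *a randomized method that minimizes every $R+G$ to accuracy $\varepsilon$ with probability $2/3$ needs at least $cn(1+\ln(A/\varepsilon))$ calls to $(G,\nabla G)$.*

*Proof.* In this proof $\|\cdot\|$ is the maximum norm. Set
$$J=1+\lfloor\log_{10^4}(A/\varepsilon)\rfloor,\qquad r_j=100^{-j}r,\qquad A_j=\Lambda r_j^2/(8n),$$
so that $A_{J-1}\ge\varepsilon$. For each *round* $0\le j<J$ and each coordinate $i$, draw independently and uniformly
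$$(\omega_{ji},\xi_{ji})\in\{\pm1\}\times\{2+\tfrac1n,2+\tfrac2n,\dots,3\}.$$
Put $c_0=0$, $c_{j+1}=c_j+5r_j\omega_j$ and $z_j(u)=(u-c_j)/r_j$. Define
$$\psi_j(z)=\max_i(\xi_{ji}-\omega_{ji}z_i),\qquad\Phi_j(z)=\max\{\psi_j(z),\,2\|z\|-12\}.$$
We call $2\|z\|-12$ the *guard*. Let $\widehat R(u)=\min_x\{R(x)+\frac\Lambda2|x-u|^2\}$, and let $\ell_j$ be its tangent plane at $c_j$. Finally, set
$$F_j=A_j\Phi_j(z_j)-\ell_j,\qquad F=\max_{j<J}F_j,\qquad G(x)=\min_u\Big\{F(u)+\tfrac\Lambda2|x-u|^2\Big\}.$$
As a Moreau envelope, $G$ is convex with $\Lambda$-Lipschitz gradient.

*Step 1: Separate the rounds.* The proximal map of $R$ sends the cube $[-6r,6r]^n$ into itself. Hence $\nabla\widehat R$ is $m$-Lipschitz there, in each coordinate. For $k>j$ we have $\|c_k-c_j\|\le6r_j$, so
$$|\ell_k-\ell_j|\le mnr_j^2(18+6\|z_j\|)=A_j(0.09+0.03\|z_j\|).$$
Since $\Phi_k(z)\le3+2\|z\|$, we also have $A_k\Phi_k(z_k)\le A_j(0.121+0.02\|z_j\|)$. Therefore
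$$F_k+\ell_j\le A_j\,\frac{5+\|z_j\|}{20}\qquad(j<k<J).\tag{5}$$
If $\|z_k\|\le15$, then $\|z_j-5\omega_j\|\le0.21$, which gives $\Phi_j(z_j)\le-1.58$. Therefore
$$F_j+\ell_k\le-A_j\quad\text{when }\|z_k\|\le15\qquad(j<k\le J).\tag{6}$$

Applying (6) at $c_J$ shows that $\inf(R+G)=\inf(\widehat R+F)<0$. On the other hand,
$$\widehat R+F\ge A_j\Phi_j(z_j)\qquad(j<J).\tag{7}$$
By the case $j=0$, the function $\widehat R+F$ has a minimizer in the cube. Its proximal point for $R$ lies in the cube and minimizes $R+G$. The subgradients of $F$, and hence the gradients of $G$, have maximum norm at most $2A_0/r+6mr\le\Lambda r/n$.

*Step 2: Identify what one call reveals.* For a query $x$, put $\zeta=z_j(x+\nabla\widehat R(c_j)/\Lambda)$. Say that $x$ *passes* round $j$ if $\psi_j(\zeta)\le2$. Suppose that it does not.

Form $\widetilde F\le F$ by keeping the earlier rounds, the guard of round $j$, and those pieces of $\psi_j$ whose values at $\zeta$ are within $1/(2n)$ of the largest. Let $u$ be the proximal point of $x$ for $\widetilde F$, and put $z=z_j(u)$. We claim that $F(u)=\widetilde F(u)$ and $\Phi_j(z)>1$.

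If $\|z\|\ge15$, the guard is at least $3+\|z\|$. It dominates $\psi_j$ and, by (5), all later rounds.

If $\|z\|<15$, then (6) puts the earlier rounds strictly below the guard. The optimality condition for $u$ then gives
$$\|z-\zeta\|\le\frac{2A_j}{\Lambda r_j^2}=\frac1{4n}.$$
The piece that is largest at $\zeta$ therefore dominates the omitted pieces at $z$. Its value exceeds $1$, so by (5) it also dominates the later rounds. This proves the claim.

It follows that $u$ is also the proximal point for $F$. Thus $\widetilde F$ determines $G(x)$ and $\nabla G(x)=\Lambda(x-u)$. By (7),
$$R(x)+G(x)\ge\widehat R(u)+F(u)>A_j\ge\varepsilon.$$
Since the minimum is negative, an $\varepsilon$-minimizer must pass every round.

*Step 3: Count the calls.* Fix the random bits of the method. Treat its output as a further query, repeated indefinitely. We answer the queries while disclosing the random data gradually.

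Suppose all rounds before $j$ have been disclosed. Each coordinate has $2n$ candidate pairs $(\omega,\xi)$, of which one is true. A *probe* tests one candidate. We *open* a coordinate, disclosing its pair, as soon as a probe succeeds or at least $n/2$ of its candidates have been probed.

Given a query, scan all candidates in decreasing order of $\xi-\omega\zeta_i$, probing those whose status is unknown. Continue to the first true candidate, and then through all values within $1/(2n)$ of it. If the query does not pass, Step 2 supplies the answer. If it passes, every candidate with $\omega\zeta_i\le0$ has been scanned, so every coordinate is open. We then hand the same query to round $j+1$.

Given the history, the pair of an unopened coordinate is uniform over its unprobed candidates. Each probe thus succeeds with probability between $1/(2n)$ and $2/(3n)$. A scan has at most one success up to the first true candidate. It makes at most $2n$ probes afterwards, because the values of $\xi$ are $1/n$ apart.

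Let $H$ and $M$ count the successes and the probes during the first $k=\lfloor n/24\rfloor$ scans of the round. Then $\mathbb EH\le7k/3$ and $\mathbb EM\le2n\,\mathbb EH$. At most $H+2M/n$ coordinates are opened, and this quantity has mean at most $12k\le n/2$.

Call a round *slow* unless one of the first $k$ queries handed to it passes. By Markov's inequality, each round is slow with probability at least $1/2$, conditionally on the earlier rounds. So at least $J/2$ rounds are slow with probability at least $1/2$. On this event, a query that passes all rounds must be preceded by at least $kJ/2\ge nJ/96$ others.

A method with fewer calls therefore fails with probability at least $1/2$ on average over $G$, and hence for some $G$. ∎

**From the hard family to the mixed class.** Call $\bar x\in\operatorname{int}\mathcal X$ *nondegenerate* if it minimizes some $f_0$ in the class that is $C^2$ near $\bar x$ and satisfies
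$$\mu\nabla^2\phi(\bar x)\prec\nabla^2f_0(\bar x)\prec L\nabla^2\phi(0).$$

**Theorem 3.2 (Lower bound).** *If $\bar x$ is nondegenerate and $\mathfrak h(\bar x)\ge1500$, then*
$$\liminf_{\varepsilon\to0}\frac{\mathcal N(\varepsilon)}{\ln(1/\varepsilon)}\ge c\,\mathfrak h(\bar x).$$

The proof, in Appendix A, inserts Lemma 3.1 into a small neighborhood of $\bar x$ while keeping (P) and (D) globally with the same constants.

**Corollary 3.3 (The factor $\sqrt K$ is necessary).** *Let $L=1$, $\mu\le1/100$, $K\ge3/2$, $K/\mu\ge10^7$ and $d\ge\sqrt{K/\mu}$. There are a mirror function with Euclidean condition number $K$ and a ball $\mathcal X$ for which the limit inferior above is at least $c\sqrt{K/\mu}$.*

*Proof.* Put $\theta=1/(2K-2)$ and $s=\ln(1/\theta)$. Take
$$\phi(x)=\sum_i\varphi_\theta(x_i),\qquad\varphi_\theta(t)=\varphi(t)+\tfrac\theta2t^2,\qquad f_0=2\mu D_\phi(\cdot,s\mathbf 1).$$
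Assumption (P) is clear. In each coordinate, (D) amounts to $2\mu\varphi_\theta''(t)\le\varphi_\theta''(u)$, where $\varphi_\theta'(u)=2\mu(\varphi_\theta'(t)-\varphi_\theta'(s))$. If $|t|\ge s$, the left side is at most $6\mu\theta\le\theta$. If $|t|\le s$, then $|\varphi_\theta'(u)|\le6\mu$, so the right side is at least $0.49$ and the left side is at most $3\mu$.

Thus $s\mathbf 1$ is nondegenerate for any ball centered there. Every $\lambda_j(s\mathbf 1)$ is at least $K/(3\mu)$, and Theorem 3.2 applies. ∎

Letting $K\to\infty$ shows that (P) and (D) admit no linear rate depending only on $\mu$ and $L$.

## 4 A Matching Method

We keep the $x$-update of AAMD and replace its auxiliary iterate by a centroid. Assume that, for some $\varepsilon_0>0$,
$$\phi(u)\le|u|^2/(2L)\qquad\text{whenever }|u|^2\le L^2\varepsilon_0.\tag{8}$$

**Lemma 4.1 (One step).** *Assume (D) and (8). Let $0<\alpha\le1$, $0<\delta\le\varepsilon_0$ and $\rho=\sqrt{\delta/(4\alpha)}$. Given $x$ and $y$, define*
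$$x^+=\frac{x+\alpha y-\frac1L\nabla\phi^*(\nabla f(x))}{1+\alpha},\qquad g=\nabla f(x^+),\qquad a(z)=f(x^+)+\langle g,z-x^+\rangle-\rho|g|.$$
*Then $(1+\alpha)f(x^+)\le f(x)+\alpha\big(a(y)+\delta/8\big)$.*

*Proof.* Let $v=\nabla\phi^*(\nabla f(x))$. We have $D_{\phi^*}(g,\nabla f(x))=\phi^*(g)+\phi(v)-\langle g,v\rangle$ and $x-x^+=\alpha(x^+-y)+v/L$. Since $\phi(v)\ge0$, assumption (D) gives
$$f(x^+)\le f(x)+\alpha\langle g,y-x^+\rangle-\phi^*(g)/L.$$
Testing the supremum that defines $\phi^*(g)$ at a vector of length $\alpha L\rho$ parallel to $g$ gives $\phi^*(g)/L\ge\alpha(\rho|g|-\delta/8)$. Substitute this and add $\alpha f(x^+)$ to both sides. ∎

**Centroid steps.** We call $a$ a *cut*. For a list of cuts, each with its own $g$ and $\rho$, put
$$K(t)=\{z:a(z)\le t\text{ for all cuts}\},\qquad\mathcal B=\{w:|\langle g,w\rangle|\le\rho|g|\text{ for all cuts}\}.$$
If the corresponding tangent planes of $f$ are all at most $t$ at a point $z$, then
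$$z+\mathcal B\subset K(t).\tag{9}$$

A *stage* fixes $\delta$, $\alpha$, a log-concave probability measure $\nu$ with a density, and the starting value $U=f(x)$. A *centroid step* takes $y$ to be the centroid of $\nu$ restricted to $K(U-\delta/2)$. It computes $x^+$, appends the cut, and replaces $x$ by $x^+$ if this lowers $f$. It costs one call.

**Lemma 4.2 (One stage).** *If $f(x)>U-\delta/4$ after $k$ centroid steps, then $\nu(K(U-\delta/2))$ is at most $e^{-0.45(k-2/\alpha)}$ times its value at the start of the stage.*

*Proof.* By (F1), a step with $a(y)>U-\delta/2$ multiplies the mass by at most $1-1/e<e^{-0.45}$. By Lemma 4.1, any other step divides $f(x)-U+3\delta/8$ by at least $1+\alpha$. This quantity starts at $3\delta/8$, never increases, and still exceeds $\delta/8$. So there are fewer than $2/\alpha$ steps of the second kind. ∎

**Keeping the cuts between stages.** Split the coordinates as $x=(x',x'')$. The block $x'$ has few coordinates and needs no curvature. For the block $x''$, we assume a rule that locates $x^\star$ from an approximate minimizer.

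> **Algorithm 1 (Centroid level method).** Input: $x_0,\varepsilon_0,\varepsilon,n,c',\tau$.
>
> Set $x=x_0$, $\alpha=1/(1000n)$ and $b=0$, with no cuts. For $s=0,1,\dots$, while $\delta_s=(3/4)^s\varepsilon_0>\varepsilon$:
>
> 1. Set $U_s=f(x)$ and $\sigma_s^2=n\delta_s$. Obtain $c_s''$ from the rule, applied to $(x,\delta_s)$.
> 2. Let $\nu_s$ be the product of the density $p(u)\propto e^{-\|u-c'\|_1/\tau}$ and the Gaussian $N(c_s'',\sigma_s^2I)$.
> 3. While $f(x)>U_s-\delta_s/4$ and $\nu_s(K(U_s-\delta_s/2))\ge e^{-3n-b}\nu_s(K(U_s))$, make a centroid step and add $1/100$ to $b$.
> 4. Replace $b$ by $3b/4$, and keep all cuts.

**Theorem 4.3 (Multi-stage convergence).** *Let $f$ be convex with a minimizer $x^\star$. Assume (D), (8), $f(x_0)-f^\star\le\varepsilon_0$ and $0<\varepsilon\le\varepsilon_0$. Let $n\ge\max\{1,\dim x'\}$ and $\tau>0$, and suppose that:*

1. *$\|(x^\star)'-c'\|_1\le n\tau$;*
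2. *given $\delta\in[\varepsilon,\varepsilon_0]$ and $x$ with $f(x)-f^\star\le\delta$, the rule returns $c''$ with $|(x^\star)''-c''|^2\le n^2\delta$.*

*Then Algorithm 1 reaches accuracy $\varepsilon$ with at most*
$$Cn\Big[1+\ln\frac{\varepsilon_0}\varepsilon+\ln\Big(1+\frac{\tau^2}{n\varepsilon}\Big)\Big]\quad\text{calls}.$$

*Proof.* Translate $f$ so that $x^\star=0$. Then $\mathcal B\subset K(f^\star)$ by (9). Consider a stage that begins with $U_s-f^\star\le\delta_s$, so that $|c_s''|^2\le n\sigma_s^2$.

*Step 1: Bound the mass of $\mathcal B$.* A cut made in stage $j$ has $\rho^2=250\sigma_j^2$ and contributes $\delta_s/(100\delta_j)$ to $b$. Let $W$ be a centered Gaussian with covariance at most $\frac94\sigma_s^2I$. By Chebyshev's inequality, $W$ satisfies the constraint of this cut in $\mathcal B$ with probability at least $1-0.009\,\delta_s/\delta_j$. By (F2),
$$\Pr(W\in\mathcal B)\ge e^{-b}.\tag{10}$$
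Put $\tau_s=\min\{\tau,\sigma_s\}$. The density of $N(0,\tau_s^2I)$ on the first block is at most $(\tau/\tau_s)^ne^{3n/2}p$. By (F3), shifting the second block by $c_s''$ costs at most a factor $e^{n/2}$. Hence
$$\nu_s(K(U_s))\ge\nu_s(\mathcal B)\ge(\tau_s/\tau)^ne^{-2n-b}.\tag{11}$$
In particular, every centroid used by the algorithm exists.

*Step 2: Compare levels and scales.* Let $\bar\nu=p\otimes N(\bar c,\bar\sigma^2I)$, where $\bar\sigma\le\sigma_s$ and $|\bar c|^2\le n\sigma_s^2$. We claim that, for every $t$,
$$\bar\nu(K(t))\le e^{3n+b}\,\nu_s\big(K(\tfrac13t+\tfrac23f^\star)\big).\tag{12}$$
Take independent $X\sim\bar\nu$ and $W=(0,W'')$, where
$$W''\sim N\Big(\frac{3c_s''-\bar c}2,\ \frac{9\sigma_s^2-\bar\sigma^2}4I\Big).$$
The mean of $W''$ has squared norm at most $4n\sigma_s^2$, and the variance lies in $[2\sigma_s^2,\frac94\sigma_s^2]$. By (10) and (F3), $\Pr(W\in\mathcal B)\ge e^{-n-b}$.

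Put $Y=\frac13X+\frac23W$. If $X\in K(t)$ and $W\in\mathcal B$, then $Y\in K(\frac13t+\frac23f^\star)$. The two blocks of $Y$ are independent, and $Y''\sim N(c_s'',\sigma_s^2I)$. Since
$$\|u-c'\|_1\le\tfrac13\|3u-c'\|_1+\tfrac23n\tau,$$
the density of $Y'$ is at most $3^ne^{2n/3}p\le e^{2n}p$. This proves (12).

*Step 3: Check correctness.* If the stage ends through the test on $f(x)$, the error is at most $3\delta_s/4$. If it ends through the mass test, then (12) with $\bar\nu=\nu_s$ and $t=U_s$ forces
$$\tfrac13U_s+\tfrac23f^\star>U_s-\tfrac12\delta_s.$$
The error is again at most $3\delta_s/4$. By induction, every stage begins with $U_s-f^\star\le\delta_s$.

*Step 4: Count the steps.* Stop the run at any time, in stage $S$ say. Let $T_s$ be the number of steps in stage $s$, let $T=\sum_sT_s$, and let $b_s$ be the last value of $b$ in the inner loop of that stage. Summing a geometric series for each cut gives $\sum_sb_s\le T/25$.

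Let $V_s^{\rm in}$ and $V_s^{\rm out}$ be the first and last values of $\nu_s(K(U_s))$. Both loop conditions held before the last step of the stage. Lemma 4.2 therefore gives
$$V_s^{\rm out}\le e^{3n+b_s-0.45(T_s-1-2/\alpha)}V_s^{\rm in},$$
which also holds when $T_s=0$. Inequality (12) with $\bar\nu=\nu_{s+1}$ gives $V_{s+1}^{\rm in}\le e^{3n+b_s}V_s^{\rm out}$. Multiply these bounds, and use $V_0^{\rm in}=1$ and (11):
$$0.45\,T\le3\sum_sb_s+909n(S+1)+n\ln(\tau/\tau_S).$$
The first term on the right is at most $0.12\,T$. The result follows because $\delta_S>\varepsilon$. ∎

**Theorem 4.4 (Upper bound).** *If the class is nonempty, then*
$$\limsup_{\varepsilon\to0}\frac{\mathcal N(\varepsilon)}{\ln(1/\varepsilon)}\le C\max_{x\in\mathcal X}\mathfrak h(x).$$

*Proof.* Let $h$ be the maximum. Expanding (2) at $x^\star$ shows that $h\ge1$. Change variables linearly so that $L\nabla^2\phi(0)=I/2$. Then (8) holds for small $\varepsilon_0$.

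By (2), searching a finite net of $\mathcal X$ gives $x_0\in\mathcal X$ with error at most $\varepsilon_0$, at a cost independent of $\varepsilon$. Let $P=\mu\nabla^2\phi(x_0)$. By (2) and compactness, we can choose $\varepsilon_0$ independently of $f$ so that every $x$ with error at most $\delta\le\varepsilon_0$ satisfies
$$(x-x^\star)^\top P(x-x^\star)\le4\delta.$$
Rotate so that $P=\operatorname{diag}(1/(2\lambda_j(x_0)))$, and let $x'$ consist of the coordinates $j\le h$. For $j>h$ we have $\lambda_j(x_0)\le h^2$, so $|x''-(x^\star)''|^2\le8h^2\delta$. Apply Theorem 4.3 with $n=3h$, $c''=x''$, $c'=x_0'$ and $\tau=1+\sqrt d\operatorname{diam}\mathcal X$. ∎

Since $\mathfrak h$ is continuous, Theorems 3.2 and 4.4 match when $\mathcal X$ is a small ball around $\bar x$.

## 5 The Logistic Mirror Function

Let $\phi$ be given by (3), and set
$$L=1,\qquad\mu=1/\kappa,\qquad\mathcal X=\{x:\mu D_\phi(x,0)\le1\}=\{\phi\le\kappa\}.\tag{13}$$
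The eigenvalues at $x$ are the numbers $\kappa e^{\varphi(x_i)}$. A minimizer can spread its mass over about $\kappa/\ln\kappa$ coordinates and make every corresponding eigenvalue larger than $\kappa^2$. This explains the rate below.

**Theorem 5.1 (Complexity at every accuracy).** *Assume (13), let $\kappa$ exceed a sufficiently large absolute constant, and let $d\ge\kappa$. Put $\varepsilon_c=\ln^3\kappa/\kappa$. Then, up to absolute constants,*
$$\mathcal N(\varepsilon)\asymp\begin{cases}(\kappa^2/\varepsilon)^{1/3},&\varepsilon_c\le\varepsilon\le1,\\[4pt]\dfrac\kappa{\ln\kappa}\Big(1+\ln\dfrac{\varepsilon_c}\varepsilon\Big),&0<\varepsilon\le\varepsilon_c.\end{cases}$$
*The upper bound holds in every dimension.*

*Proof.* Appendix B proves the upper bound. For the lower bound, put
$$\bar\varepsilon=\max\{\varepsilon,\varepsilon_c\},\qquad n=\Big\lfloor\tfrac1{34}(\kappa^2/\bar\varepsilon)^{1/3}\Big\rfloor,\qquad s=\frac\kappa{2n},\qquad r=\frac s{12},\qquad\Lambda=\frac18.$$
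For large $\kappa$ we have $n\ge\sqrt\kappa$ and $s\ge4\ln\kappa$. Let $R(w)=\mu\sum_{i\le n}D_\varphi(s+w_i,s)$. On $[-6r,6r]$,
$$R_i''\le2\mu e^{-s/2}\le2\kappa^{-3}\le\Lambda/(1600n^2).$$
Also $A=\kappa^2/(36864n^3)\ge\bar\varepsilon$. For each $G$ from Lemma 3.1, define
$$f(x)=(R+G)(x_1-s,\dots,x_n-s)+\mu\sum_{i>n}\varphi(x_i).$$

The function $f-\mu\phi$ is a translate of $G$ plus an affine function, so (P) holds. The gradient of $f$ is $(1/8+\mu/2)$-Lipschitz, and $\|\nabla f\|_\infty\le2\mu+\kappa/(192n^2)\le0.6$. Lemma 2.1 gives (D). Finally, $\phi(x^\star)\le\|x^\star\|_1\le3ns/2<\kappa$.

Lemma 3.1 now gives $\mathcal N(\varepsilon)\ge cn(1+\ln(\bar\varepsilon/\varepsilon))$, which is the claim in both ranges. ∎

**Regularized logistic regression.** The benchmark in [19] is
$$f(x)=\frac{1-\mu}N\sum_{i=1}^Nl(\langle v_i,x\rangle)+\mu\phi(x),\qquad l(t)=\ln(1+e^{-t}),\tag{14}$$
where $v_i$ is a feature vector multiplied by its label. From the start $x_0=y_0=0$, the energy $f(0)-f^\star+\mu D_\phi(x^\star,0)$ is at most $\ln2$. A rate $(1+c\sqrt\mu)^{-k}$ in the number $k$ of calls would therefore reach accuracy $\kappa^{-3}$ after $O(\sqrt\kappa\ln\kappa)$ calls. The next theorem rules this out. Its chain of samples and its rotation argument are adapted from Ouyang and Squires [17]. The new part is a group of samples that pushes the solution into the flat region of $\phi$.

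**Theorem 5.2 (Hard data).** *Let $\kappa=1/\mu$ be sufficiently large and $d=\lfloor\kappa/(36\ln\kappa)\rfloor$. For every deterministic method making at most $\kappa/(80\ln\kappa)$ calls, there are data with $|v_i|\le1$ such that (14) belongs to the class (13) and the output has error greater than $\kappa^{-3}$.*

*Proof.* Put $m=\lfloor\kappa/(80\ln\kappa)\rfloor+1$, $t=m^{-1/2}$ and $\gamma=8\mu/(1-\mu)$. By the intermediate value theorem, there is $\theta\in(0,1)$ for which $q(z)=l(z)+l(-\theta z)$ satisfies $q'(t)=0$.

For orthonormal vectors $u_1,\dots,u_m\perp\mathbf 1$, use the following $4m$ samples:

- $2m$ copies of $\gamma\mathbf 1$;
- the vectors $u_1$ and $-\theta u_1$;
- the vectors $\pm(u_j-u_{j+1})/2$ for $j<m$.

All have norm at most one. The gradient of $f$ is $(1/4+\mu/2)$-Lipschitz, and $\|\nabla f\|_\infty\le(1+\gamma)/2+\mu$. Moreover, $\mu\phi(x^\star)\le f(0)\le\ln2$. By Lemma 2.1, $f$ belongs to the class.

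Write $z_j=\langle u_j,x\rangle$. Up to a constant, $f=\Pi+\frac{1-\mu}{4m}\Gamma$, where
$$\Pi(x)=\tfrac{1-\mu}2\,l(\gamma\langle\mathbf 1,x\rangle)+\mu\phi(x),\qquad\Gamma(x)=q(z_1)-q(t)+\sum_{j<m}\varphi\Big(\frac{z_j-z_{j+1}}2\Big).$$
The minimizer of $\Pi$ is $s\mathbf 1$, where $4/(1+e^{\gamma ds})=\tanh(s/2)<1$. Hence $s>1/(\gamma d)\ge4\ln\kappa$. At the point $s\mathbf 1+t\sum_ju_j$, we have $\Gamma=0$ and
$$\Pi-\min\Pi\le\mu e^{1-s}\le e\kappa^{-5}.$$

Let $x_1,\dots,x_{m-1}$ be the queries and $x_m$ the output. After seeing $x_k$, choose $u_k$ orthogonal to $\mathbf 1,u_1,\dots,u_{k-1},x_1,\dots,x_k$. This is possible because $d>2m$. The value and gradient at $x_k$ depend only on $u_1,\dots,u_k$, so the answers are consistent with the final data.

At the output, $z_m=0$. If $z_1\le t/2$, then $\Gamma\ge t^2/48$, because $q''\ge1/6$ on $[0,1]$. Otherwise, Jensen's inequality and (4) give $\Gamma\ge t^2/(176m)$. In both cases the error is at least
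$$\frac{1-\mu}{704m^3}-e\kappa^{-5}>\kappa^{-3}.\qquad∎$$

## Appendix A. Proof of Theorem 3.2

Change variables linearly so that $\mu\nabla^2\phi(\bar x)=I$ and $Q:=L\nabla^2\phi(0)=\operatorname{diag}(\lambda_j)$. Nondegeneracy gives $\lambda_j>1$ for all $j$. Write $w=x-\bar x$ and normalize $f_0(\bar x)=0$.

*Step 1: Construct the local model.* Let $n=\lfloor\mathfrak h(\bar x)/60\rfloor\ge24$. Then $\lambda_n\ge3600n^2$. Let $w'$ denote the first $n$ coordinates. Apply Lemma 3.1 with $R(w')=|w'|^2$, $\Lambda=3200n^2$ and a radius $r$ chosen below. Put
$$f_1=|w'|^2+G(w')-G(0)+\tfrac14\sum_{j>n}(1+\lambda_j)w_j^2.$$
There are $\theta,\rho>0$, independent of $G$ and $r$, with the following properties:

- The ball $|w|\le\rho$ lies in $\mathcal X$, and $\mu\nabla^2\phi\preceq(1+\theta)I$ on it.
- On this ball, the Hessians of $f_0$ and $f_1$ lie between $(1+2\theta)I$ and $(1-2\theta)Q$ almost everywhere.
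- For $|g|\le2\lambda_1\rho$, the matrix $\nabla^2\phi^*(g)$ exists and is at most $L(1-\theta)^{-1}Q^{-1}$.

*Step 2: Join the model to $f_0$.* For $r\le|w|\le\rho$, the gradient bound on $G$ gives
$$|\nabla(f_1-f_0)|\le C_1|w|,\qquad|f_1-f_0|\le C_1|w|^2,$$
with $C_1$ independent of $G$ and $r$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For small $\eta>0$, set
$$\chi(w)=\chi_0\big(\eta\ln(2|w|/\rho)\big),\qquad\rho_1=\tfrac\rho2e^{-1/\eta},\qquad r=\frac{\rho_1}{12\sqrt n},\qquad f=f_0+\chi(f_1-f_0).$$
Then $f=f_1$ for $|w|\le\rho_1$, and $f=f_0$ for $|w|\ge\rho/2$.

We have $|w||\nabla\chi|+|w|^2\|\nabla^2\chi\|=O(\eta)$. So $\nabla^2f$ differs from a convex combination of $\nabla^2f_0$ and $\nabla^2f_1$ by $O(C_1\eta)$. Fix $\eta$, independently of $G$ and $\varepsilon$, so that on the ball $\nabla f$ is Lipschitz and
$$(1+\theta)I\preceq\nabla^2f\preceq(1-\theta)Q\quad\text{almost everywhere}.\tag{15}$$

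*Step 3: Verify the assumptions.* The function $f-\mu\phi$ is locally convex everywhere, so (P) holds. The minimizer of $f_1$ satisfies $|w|\le\rho_1/2$ and hence minimizes $f$. In particular, $|\nabla f|\le2\lambda_1\rho$ on the ball, and all gradients of $f$ lie in $\operatorname{int}\operatorname{dom}\phi^*$.

Since $f$ is finite, differentiable and strictly convex, $\nabla f$ is a homeomorphism onto the open convex set $\operatorname{int}\operatorname{dom}f^*$. Assumption (D) says that $Lf^*-\phi^*$ is convex on this set, which can be checked locally.

On the image of $\{|w|>\rho/2\}$ we have $f^*=f_0^*$. For two points $w,\tilde w$ of the open ball with gradients $g,\tilde g$, (15) gives $g-\tilde g=H(w-\tilde w)$ for a symmetric $H$ satisfying the same bounds. Thus
$$\langle g-\tilde g,w-\tilde w\rangle\ge(1-\theta)^{-1}(g-\tilde g)^\top Q^{-1}(g-\tilde g).$$
By the third property in Step 1, the gradient of $Lf^*-\phi^*$ is locally monotone on the image of the ball. This proves (D).

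*Step 4: Transfer the lower bound.* After one call to obtain $G(0)$, each call to $f$ can be simulated by one call to $G$. By (15) and convexity, points with $|w|\ge\rho_1$ have error at least $\rho_1^2/8$. For smaller $\varepsilon$, an $\varepsilon$-minimizer of $f$ therefore yields one of $R+G$. Lemma 3.1 gives $\mathcal N(\varepsilon)+1\ge cn\ln(A/\varepsilon)$, where $A$ does not depend on $\varepsilon$. ∎

## Appendix B. The Upper Bound in Theorem 5.1

Condition (8) holds here for every $\varepsilon_0$. We use the elementary implication
$$\sum_i\min\{w_i^2,|w_i|\}\le Y\quad\Longrightarrow\quad|w|^2\le Y+Y^2.\tag{16}$$
With (4), it gives $|z|\le12\kappa$ on $\mathcal X$.

*Step 1: Reach the accuracy $\bar\varepsilon=\max\{\varepsilon,\varepsilon_c\}$.* From all queried points $x_j$, form the model
$$\underline f(z)=\max_j\big\{f(x_j)+\langle\nabla f(x_j),z-x_j\rangle+\mu D_\phi(z,x_j)\big\}\le f(z).$$
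Call $f(x)-\min_{\mathcal X}\underline f$ the *gap*. Start at $x=0$ and let $g_0=\nabla f(0)$. By (D),
$$|g_0|^2\le\phi^*(g_0)\le D_f(x^\star,0)\le|g_0||x^\star|.$$
The initial gap is therefore at most $144\kappa^2$.

Suppose the gap is at most $\delta$, where $\bar\varepsilon<\delta\le144\kappa^2$. Run a stage with an empty list of cuts and
$$\sigma=(\kappa\delta)^{1/3}\ge1,\qquad\alpha=\frac\sigma{144\kappa}\le1,\qquad\nu(dz)\propto e^{-\phi(z/\sigma)}\,dz.$$
Then $\rho=6\sigma$. Stop when $f(x)\le U-\delta/4$ or $\min_{\mathcal X}\underline f>U-\delta/2$. In either case the gap is at most $3\delta/4$.

If the stage has not stopped after $k$ steps, then (9) gives $z+\mathcal B\subset K(U-\delta/2)$ for some $z\in\mathcal X$. The addition formula for $\cosh$ gives $\varphi(a+b)+\varphi(a-b)\le2\varphi(a)+2\varphi(b)$. By (F3) and convexity,
$$\nu(z+\mathcal B)\ge e^{-\phi(z/\sigma)}\nu(\mathcal B)\ge e^{-\kappa/\sigma}\nu(\mathcal B).$$

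Under $\nu$, the coordinates are independent logistic variables of variance $\pi^2\sigma^2/3$. The logistic law is a scale mixture of centered Gaussians [2]. Also,
$$\Pr(|N(0,v)|\le1)\ge e^{-2v}\qquad\text{for all }v>0.$$
For $v\le1/2$ this follows from Chebyshev's inequality. For $v\ge1/2$ it follows from the lower bound $e^{-1}\sqrt{2/(\pi v)}$. Condition on the scales, apply (F2), and then apply Jensen's inequality:
$$\nu(\mathcal B)\ge\exp\Big(-\frac{2k\pi^2\sigma^2}{3\rho^2}\Big)\ge e^{-0.2k}.$$

Lemma 4.2 now gives $0.45(k-2/\alpha)\le\kappa/\sigma+0.2k$. The stage therefore costs $O(\kappa/\sigma)=O((\kappa^2/\delta)^{1/3})$ calls. Summing over $\delta=144\kappa^2(3/4)^j$ gives gap at most $\bar\varepsilon$ after $O((\kappa^2/\bar\varepsilon)^{1/3})$ calls. This settles the range $\varepsilon\ge\varepsilon_c$.

For the remaining steps, put
$$n=\frac{20\kappa}{\ln\kappa},\qquad\tau=\ln\kappa,\qquad c'=0,\qquad\varepsilon_1=\kappa^{-3/2}.$$
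Any block of at most $n$ coordinates satisfies $\|(x^\star)'\|_1\le\kappa+2n\le n\tau$. Moreover, $\tau^2/n=\varepsilon_c/20$. Each of the two applications of Theorem 4.3 below thus costs $O(n(1+\ln(\varepsilon_c/\varepsilon)))$ calls. It remains to specify the block and the rule.

*Step 2: Reach the accuracy $\max\{\varepsilon,\varepsilon_1\}$.* Let $y$ minimize the final model of Step 1 on $\mathcal X$. Since $\underline f-\mu\phi$ is convex,
$$\mu D_\phi(x^\star,y)\le\underline f(x^\star)-\underline f(y)\le\varepsilon_c.$$
Let the first block consist of the coordinates with $\varphi(y_i)>\frac1{10}\ln\kappa$. There are at most $n$ of them. Applying (4) and (16) with $Y=11\kappa^{1/10}\ln^3\kappa$ gives, for large $\kappa$,
$$|(x^\star)''-y''|^2\le\kappa^{1/4}\le n^2\varepsilon_1.$$
Theorem 4.3 applies with $\varepsilon_0=\varepsilon_c$ and the constant rule $c''=y''$.

*Step 3: Reach any smaller accuracy.* Let $\hat x$ have error at most $\varepsilon_1$. By (2), $D_\phi(\hat x,x^\star)\le\kappa^{-1/2}$. By (4), we have $|\hat x_i-x_i^\star|<1$ whenever either $\varphi(\hat x_i)$ or $\varphi(x_i^\star)$ is at most $\frac1{10}\ln\kappa$.

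Let the first block now consist of the coordinates with $\varphi(\hat x_i)>\frac1{10}\ln\kappa$. Each of them has $\varphi(x_i^\star)\ge\frac1{20}\ln\kappa$, so there are at most $n$. Every other coordinate has $\varphi(x_i^\star)\le\frac1{10}\ln\kappa+1$.

If $x$ has error at most $\delta\le\varepsilon_1$, then (2) and (4), summed over the second block, give
$$\sum_i\min\{|x_i-x_i^\star|^2,1\}\le30\kappa^{11/10}\delta<1.$$
Hence $|x''-(x^\star)''|^2\le30\kappa^{11/10}\delta\le n^2\delta$. Theorem 4.3 applies with $\varepsilon_0=\varepsilon_1$ and the rule $c''=x''$.

Step 1 costs $O(\kappa/\ln\kappa)$ calls when $\varepsilon\le\varepsilon_c$. Adding the three costs proves the upper bound. ∎
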